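\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks
\title{Momentum Changes Which Networks Are Fast\\ in Distributed Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heavy ball and Nesterov variants of distributed aggregative gradient tracking add momentum to the local decisions and leave the communication steps untouched. We show that they nevertheless change how the convergence rate depends on the network. For smooth costs with affine aggregation, we determine the optimally tuned worst-case convergence time, up to absolute constants, on every network with a normal doubly stochastic weight matrix. The upper bounds do not require normality. With momentum and a large condition number $\kappa$, the governing quantity is the singular value gap of the Laplacian. If the local costs are convex, it is the asymptotic variance of the associated random walk. On a one-way ring of $N$ agents with convex costs and $\kappa\ge N^2$, momentum reduces the time from order $\kappa N^3$ to order $\kappa+\kappa^{2/3}N^{5/3}$. For large $\kappa$ this matches the complete graph, whereas the two-way ring needs order $\kappa N^2$ with or without momentum.
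\end{abstract}

\section{Introduction}

In distributed aggregative optimization, agents minimize a sum of costs, each depending on one agent's decision and on a network-wide average. Placement problems and cooperative Cournot markets have this form. Li, Xie and Hong \cite{LXH} introduced the model and the method now called distributed aggregative gradient tracking (DAGT). It runs two trackers in series, one for the aggregate and one for the gradient with respect to the aggregate. Let $\rho$ be the contraction factor of the weights and $\kappa$ the condition number. With Lipschitz constants of order one, the step size allowed in \cite{LXH} is at most of order $(1-\rho)^2/\kappa$. This leads to at least order $\kappa^2/(1-\rho)^2$ iterations per digit of accuracy.

Liu, Chen, Cai, Xu and Chu \cite{Liu} added heavy ball and Nesterov momentum, obtaining DAGT-HB and DAGT-NES, and proved linear convergence. Related linearly convergent methods for directed graphs appear in \cite{Chen,Wang}. The general analysis in \cite{Liu} uses nonnegative comparison matrices whose entries grow with the momentum, so it cannot certify a gain. A gain is exhibited there for quadratic costs that are linear in the aggregate. The convergence factor is then the maximum of $\rho$ and a centralized factor, and momentum affects only the latter.

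This suggests a question: \emph{when the costs couple the agents, can momentum on the decisions improve the dependence on the network, and can it change which networks are best?}

To our knowledge this question has not been studied. For gradient tracking in consensus optimization, spectral information beyond $\rho$ is used in \cite{KLS,ACS}, and exact worst-case rates are studied in \cite{TCX}. For a single agent, delayed gradients destroy the $\sqrt\kappa$ rates of both momentum methods \cite{DREAM}. In Markov chain theory, it is known that nonreversibility can reduce asymptotic variance \cite{Neal}. Chatterjee \cite{Cha} showed that empirical averages converge on the time scale given by the singular value gap, which can be much shorter than the mixing time. We find that these two quantities govern the algorithms of \cite{Liu}.

Our contributions are as follows. For a nontrivial eigenvalue $\lambda$ of a normal weight matrix, put $\ell=1-|\lambda|$ and $\theta=|1-\lambda|$. Each statement consists of a global upper bound and a lower bound for every tuning.
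\begin{enumerate}
\item The convergence time of DAGT has order $\max_\lambda\kappa\theta/\ell^2$.
\item The convergence time of DAGT-HB and DAGT-NES has order
\[
\max_\lambda\Big(\frac{\sqrt\kappa}{\ell}+\frac{\kappa}{\theta}\Big).
\]
In terms of $\rho$ alone, momentum improves $\kappa/(1-\rho)^2$ to $\kappa/(1-\rho)$, already for undirected graphs.
\item For convex local costs and $\kappa\ge\max_\lambda\theta^2/\ell^2$, the order with momentum is
\[
\max_\lambda\Big(\kappa\Re\frac1{1-\lambda}+\frac{\kappa^{2/3}}{(\ell^2\theta)^{1/3}}\Big).
\]
The last term is a nonlinear effect. We prove it necessary by constructing convex costs for which the algorithm oscillates forever.
\end{enumerate}

Section 2 gives the setting. Sections 3 and 4 prove the upper bounds without and with momentum, and Section 5 proves the lower bounds. Section 6 compares specific networks, and Section 7 concludes. The nonlinear construction is in the Appendix.

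\section{Preliminaries and Problem Setup}

\subsection{Basic Notations}

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $M^*$ for the conjugate transpose. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For a sequence, $\Delta v_k=v_{k+1}-v_k$. Let $K=\mathbf 1\mathbf 1^\top/N$, where $N\ge2$. Kronecker products with identity matrices are omitted.

\subsection{Graph Theory}

\begin{assumption}\label{a1}
The weight matrix $A$ is doubly stochastic, and $\rho=|A-K|<1$.
\end{assumption}

As in \cite{LXH}, the graph may be directed. Let $\Lambda$ be the spectrum of $A$ on $\mathbf 1^\perp$. For $\lambda\in\Lambda$ we have $0<\ell\le\theta\le2$, and we set
\[
\sigma_\lambda=2\Re\frac1{1-\lambda}=1+\frac{1-|\lambda|^2}{\theta^2}.
\]
Let $R(z)$ equal $(zI-A)^{-1}$ on $\mathbf 1^\perp$ and zero on $\mathbf 1$. Throughout, $r=r(z)=|R(z)|$ and $\omega=|z-1|$. Define
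\begin{gather*}
\tau=\max_{|z|=1}r,\qquad \tau_0=|R(1)|,\qquad \sigma=|R(1)+R(1)^\top|,\\
\nu=\max_{|z|=1}r(1+\omega r),\qquad \chi=\max_{|z|=1}\frac{r^3}{1+\omega r}.
\end{gather*}
Here $1/\tau_0$ is the smallest nonzero singular value of $I-A$, the gap studied in \cite{Cha}. The number $\sigma-1$ is the largest asymptotic variance of a unit-variance observable of the Markov chain $A$.

\begin{lemma}\label{l1}
We have $1\le\tau\le1/(1-\rho)$, $\tau\le\nu\le3\tau^2$, $1\le\sigma\le2\tau_0\le2\tau$ and $\chi\le\tau^2\tau_0$. If $A$ is normal, then
\[
\tau=\max_\Lambda\frac1\ell,\quad \tau_0=\max_\Lambda\frac1\theta,\quad \sigma=\max_\Lambda\sigma_\lambda,\quad \nu\asymp\max_\Lambda\frac\theta{\ell^2},\quad \chi\asymp\max_\Lambda\frac1{\ell^2\theta}.
\]
\end{lemma}

\begin{proof}
Testing on an eigenvector gives $\tau\ge1/\ell\ge1$ and $\sigma\ge\sigma_\lambda\ge1$. The resolvent identity gives
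\begin{equation}\label{res}
R(z)=R(1)\big(I-(z-1)R(z)\big),\qquad r\le\tau_0(1+\omega r),
\end{equation}
so $\chi\le\tau^2\tau_0$. The other inequalities are immediate.

For normal $A$ we have $r=\max_\Lambda|z-\lambda|^{-1}$, and the expressions defining $\nu$ and $\chi$ increase with $r$. The formulas follow from $\min_{|z|=1}|z-\lambda|=\ell$ and $\theta\le|z-\lambda|+\omega\le2|z-\lambda|+\theta$.
\end{proof}

\begin{lemma}\label{l2}
Let $|z|=t$ with $1-1/(4\tau)\le t\lesssim1$. Then:
\begin{enumerate}
\item $r\le2\tau$ and $\omega r^2\lesssim\nu$;
\item if $\omega r>1$, then $r^2/\omega\lesssim\chi$;
\item if $\omega r\le1$, then $|zR(z)+R(z)^*|\lesssim\sigma+|t-1|\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z_0=z/t$. We have $|t-1|r\le1$. For $t>1$ this follows from $|A|\le1$, and for $t\le1$ from the Neumann series about $z_0$. The resolvent identity then gives $r(z)\le2r(z_0)$. Also $|z_0-1|\lesssim\omega\le|z_0-1|+|t-1|$. This proves the first claim.

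If $\omega r>1$, then $r^2/\omega\le2r^3/(1+\omega r)$. The right side increases with $r$ and decreases with $\omega$, which proves the second claim.

Finally, put $Y=I-(z-1)R$. On $\mathbf 1^\perp$, identity \eqref{res} gives
\[
R+R^*=R^*\big(R^{-1}+(R^{-1})^*\big)R=(t^2-1-\omega^2)R^*R+Y^*\big(R(1)+R(1)^\top\big)Y.
\]
If $\omega r\le1$, then $|Y|\le2$ and $|zR-R|\le1$. The third claim follows.
\end{proof}

\subsection{Problem Formulation}

The agents minimize
\[
F(x)=\sum_{i=1}^Nf_i\Big(x_i,\frac1N\sum_{j=1}^N\phi_j(x_j)\Big).
\]

\begin{assumption}\label{a2}
Each $\phi_i(x_i)=\Phi_ix_i+l_i$ is affine with $|\Phi_i|\le1$. Each $f_i$ has an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex.
\end{assumption}

This is the affine case of Assumptions 2--4 of \cite{Liu}, with the aggregate scaled so that their constant $L_3$ is one. The aggregation is affine in all three examples of that paper. We normalize $L=1$ and assume $\kappa=1/\mu\ge4$. Let $\F$ be the class of these problems, in all dimensions. Let $\F_c$ be the subclass in which each $f_i$ is jointly convex.

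Put $f(x,u)=\sum_if_i(x_i,u_i)$ and $\Phi=\operatorname{blkdiag}(\Phi_i)$. For $\alpha>0$ and $0\le\gamma\le\beta<1$, consider
\begin{equation}\label{alg}
\begin{aligned}
y_k&=x_k+\gamma(x_k-x_{k-1}),& (p_k,q_k)&=\nabla f(y_k,u_k),\\
x_{k+1}&=x_k+\beta(x_k-x_{k-1})-\alpha g_k,& g_k&=p_k+\Phi^\top s_k,\\
u_{k+1}&=Au_k+\Phi\Delta y_k,& s_{k+1}&=As_k+\Delta q_k.
\end{aligned}
\end{equation}
This is DAGT for $\beta=0$, DAGT-HB for $\gamma=0$, and DAGT-NES for $\gamma=\beta$. We write $\eps=1-\beta$.

We allow every initialization with $Ku_0=K\phi(y_0)$ and $Ks_0=Kq_0$. These identities are preserved by \eqref{alg}. The standard choice $u_0=\phi(y_0)$, $s_0=q_0$ has the same worst case. Indeed, any allowed initialization becomes standard after adding offsets to the $\phi_i$ and linear functions of $u$ to the $f_i$, both with zero sum. This changes neither $F$ nor the iterates.

We measure all variables from their values at the optimal equilibrium and subtract from $f$ its affine part there. Then \eqref{alg} is unchanged, $f(0)=0$, $\nabla f(0)=0$, and $F(x)=f(x,K\Phi x)\ge\mu|x|^2/2$. With $\tilde u=(I-K)u$ and $\tilde s=(I-K)s$,
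\begin{equation}\label{static}
u=K\Phi y+\tilde u,\qquad g=p+\Phi^\top(Kq+\tilde s),\qquad |g-\Phi^\top\tilde s-\nabla F(y)|\le2|\tilde u|.
\end{equation}

The state is $\xi_k=(x_k,x_{k-1},\tilde u_k,\tilde s_k)$, and the \emph{factor} of a trajectory is $\limsup_k|\xi_k|^{1/k}$. For given parameters, let $\varrho$ be the supremum of the factors over $\F$ and all initializations. The \emph{convergence time} is $\T=1/(1-\varrho)$, with $\T=\infty$ if $\varrho\ge1$. Define $\T_c$ in the same way for $\F_c$.

\subsection{Weighted Sequences}\label{sw}

We use exponential weights, as in small gain and frequency domain analyses such as \cite{NOS,LRP}. For $t>0$, let $\ip vw=\sum_kt^{-2k}v_k^\top w_k$ and $\|v\|^2=\ip vv$. By Parseval's identity, $\|v\|^2$ is the mean of $|\hat v|^2$ on $|z|=t$, where $\hat v=\sum_kv_kz^{-k}$. The following form of Datko's argument \cite{Datko} lets us neglect initial conditions.

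\begin{lemma}\label{l3}
If a trajectory has factor $t_*\in(0,\infty)$, there are time shifts of it and radii $t\downarrow t_*$ along which $\|\xi\|<\infty$ and $|\xi_0|/\|\xi\|\to0$.
\end{lemma}

\begin{proof}
Let $a_n=\sum_{k\ge n}t_*^{-2k}|\xi_k|^2\in(0,\infty]$. Suppose that $a_n\le Ct_*^{-2n}|\xi_n|^2$ for all $n$. Then $a_{n+1}\le(1-1/C)a_n<\infty$, so the factor is below $t_*$, a contradiction. Hence $\inf_nt_*^{-2n}|\xi_n|^2/a_n=0$. Shift by suitable $n$ and use monotone convergence as $t\downarrow t_*$.
\end{proof}

We prove each upper bound by contradiction. Let $\alpha\le1$ and $\delta\le1/(4\tau)$, and suppose that some factor exceeds $1-\delta$. Since $|\xi_{k+1}|\lesssim|\xi_k|$, Lemma \ref{l3} provides radii with $1-\delta\le t\lesssim1$. The problem and the parameters stay fixed along this sequence.

Extend all signals by zero to $k<0$. Then \eqref{static} and $(p,q)=\nabla f(y,u)$ hold for all $k$. The other relations in \eqref{alg} fail only at $k=-1,0$, by $O(|\xi_0|)$. Thus, up to errors of norm $o(\|\xi\|)$,
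\begin{equation}\label{freq}
\hat y=n\hat x,\quad (z-1)(z-\beta)\hat x=-\alpha z\hat g,\quad \hat{\tilde u}=R\Phi\widehat{\Delta y},\quad \hat{\tilde s}=R\widehat{\Delta q},
\end{equation}
where $n=1+\gamma(1-1/z)$ satisfies $|n|\asymp1$. All signals have norm $O(\|\xi\|)$.

\emph{In Sections 3 and 4 we suppress terms $o(\|\xi\|)$ in norm estimates and terms $o(\|\xi\|^2)$ in quadratic estimates.} We use four quantities:
\[
X=\|x\|,\quad V=\|\Delta x\|,\quad W=\|\Delta^2x\|,\quad G=\sum_kt^{-2k}F(y_k)\gtrsim X^2/\kappa.
\]
With this convention, it suffices to derive $G\le0$. Indeed, $X$ is then $o(\|\xi\|)$. By \eqref{freq}, so are $\|\tilde u\|$, $\|q\|$ and $\|\tilde s\|$, and hence $\|\xi\|$ itself, which is impossible.

\section{DAGT}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, DAGT with $\alpha=c/\nu$, for a small absolute constant $c$, satisfies $\T\lesssim\kappa\nu$.
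\end{theorem}

\begin{proof}
Take $\delta=\alpha\mu/16$ and $J=\lceil\nu\rceil$, and put
\[
m(z)^2=\frac1J\sum_{j=1}^J\frac{|1-z^{-j}|^2}{j^2}.
\]
Since $t^{-J}\lesssim1$, we have $|1-z^{-j}|\lesssim\min\{1,j\omega\}$. Conversely, $|1-z^{-j}|\gtrsim j\omega$ when $j=1$ or $j\omega$ is below a small constant. Therefore $m^2\asymp\min\{\omega^2,\omega/\nu\}$. Lemma \ref{l2} gives $r\lesssim\min\{\nu,\sqrt{\nu/\omega}\}$, so
\[
mr\lesssim1,\qquad \omega r\lesssim\nu m.
\]
The mean square of $m\hat q$ is a positive combination of the quantities $|q_k-q_{k-j}|^2$. Since $\nabla f$ is $1$-Lipschitz, \eqref{freq} yields
\[
\|\tilde s\|\lesssim\nu\|m\hat q\|\lesssim\nu\big(\|m\hat x\|+\|m\hat{\tilde u}\|\big)\lesssim\nu V.
\]
Also $\|\tilde u\|\lesssim\tau V$. Hence $\|g-\nabla F(x)\|\lesssim\nu V$ by \eqref{static}. As $\Delta x=-\alpha g$, we get $\|\nabla F(x)\|\le2V/\alpha$ for small $c$.

The gradient of $F$ is $2$-Lipschitz. Summing the descent inequality with weights $t^{-2k}$ gives
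\[
(t^2-1)G\le\ip{\nabla F(x)}{\Delta x}+V^2\le-\frac{V^2}{2\alpha}\le-\frac\alpha8\|\nabla F(x)\|^2\le-\frac{\alpha\mu}4G.
\]
Since $t^2-1\ge-\alpha\mu/8$, we obtain $G\le0$.
\end{proof}

\section{DAGT-HB and DAGT-NES}

Each tracker amplifies oscillations near the frequency $\arg\lambda$ by a factor of order $\theta/\ell$. Without momentum, this double resonance limits the step size. Momentum multiplies the response to slow signals by $1/\eps$ without a comparable increase at the resonance. The following lemmas make this precise for nonlinear costs, which also move energy between frequencies.

\subsection{Auxiliary Results}

In this subsection,
\begin{equation}\label{par}
\alpha\le c/\tau^2,\qquad \sqrt{\alpha/\kappa}\le\eps\le\tfrac12,\qquad \delta=\frac{c'\alpha}{\kappa\eps},
\end{equation}
where $c$ and $c'$ are sufficiently small absolute constants. Implied constants do not depend on them. Note that $\delta\le c'\eps$ and $\delta\le1/(4\tau)$.

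We first bound the increments and the tracking errors.

\begin{lemma}\label{l4}
We have $W\lesssim\sqrt\alpha\,V$ and $\|\tilde u\|\lesssim\tau_0V$. The norms of $\Delta y$, $\Delta u$, $\Delta p$ and $\Delta q$ are all $\lesssim V$.
\end{lemma}

\begin{proof}
By \eqref{freq}, $\|\Delta\tilde u\|\lesssim\tau W$. So the four increments have norm $\lesssim V+\tau W$. Since $|z-\beta|\ge\eps/2$, we have $\omega\le3|z-\beta|$. Put $E=|\widehat{\Delta p}|+|\widehat{\Delta q}|$. Equations \eqref{static} and \eqref{freq} give
\begin{equation}\label{point}
\omega^3|\hat x|\lesssim\alpha\omega|\hat g|\lesssim\alpha(1+\omega r)E.
\end{equation}
Multiply by $\omega|\hat x|$ and average over the circle. The Cauchy--Schwarz inequality gives $W^2\lesssim\alpha(V+\tau W)^2$. Since $\alpha\tau^2$ is small, $W\lesssim\sqrt\alpha\,V$, and so $\tau W\lesssim V$. Finally, \eqref{res} gives $\|\tilde u\|\lesssim\tau_0(V+\tau W)$.
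\end{proof}

Next comes the energy estimate. The errors of the two trackers enter through $zR$ and $R^*$, so their skew parts cancel away from the resonances.

\begin{lemma}\label{l5}
With $b=\beta+\gamma\eps\in[\frac12,1]$ and an absolute constant $C_0$,
\begin{equation}\label{energy}
\frac{\eps+b(1-1/t)}\alpha V^2+(t^2-1)G\le C_0\big(\sigma+\alpha\chi+|t-1|\tau^2\big)V^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=1-1/z$. By \eqref{freq}, $-\alpha\ip{\Delta y}g$ is the mean of $|\widehat{\Delta x}|^2$ multiplied by
\[
\Re\big[(1+\gamma\bar w)(\eps+\beta w)\big]=\eps+b\Re w+\gamma\beta|w|^2.
\]
Therefore
\begin{equation}\label{kin}
-\alpha\ip{\Delta y}g\ge\big(\eps+b(1-1/t)\big)V^2.
\end{equation}

Let $\Psi_k=f(y_k,u_k)-\tilde u_k^\top q_k$. Smoothness gives $|\Psi_k-F(y_k)|\le|\tilde u_k|^2/2$. By \eqref{static} and smoothness again,
\begin{align*}
\Delta y_k^\top g_k&=\Delta y_k^\top p_k+\Delta u_k^\top q_k-\Delta\tilde u_k^\top q_k+(\Phi\Delta y_k)^\top\tilde s_k\\
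&\ge\Delta\Psi_k-\tfrac12\big(|\Delta y_k|^2+|\Delta u_k|^2\big)+\tilde u_{k+1}^\top\Delta q_k+(\Phi\Delta y_k)^\top\tilde s_k.
\end{align*}
Sum with weights $t^{-2k}$. By Lemma \ref{l4}, the first two terms on the right contribute at least
\[
(t^2-1)G-C\big(1+|t-1|\tau^2\big)V^2.
\]
The last two contribute the mean of
\[
\Re\big[\widehat{\Delta q}^{\,*}(zR+R^*)\Phi\widehat{\Delta y}\big].
\]
On the set $\omega r\le1$, Lemmas \ref{l2} and \ref{l4} bound this contribution in modulus by $C(\sigma+|t-1|\tau^2)V^2$.

On the set $\omega r>1$ we have $\omega>1/(2\tau)$, so the suppressed errors remain negligible after division by $\omega$. There \eqref{point} gives $|\widehat{\Delta y}|\lesssim\alpha rE/\omega$. The integrand thus has modulus $\lesssim\alpha r^2E^2/\omega\lesssim\alpha\chi E^2$, and it contributes at most $C\alpha\chi V^2$. Combining these bounds with \eqref{kin} proves the lemma.
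\end{proof}

Lastly, we bound the objective by the velocity. This is the only step in which convexity of the local costs matters.

\begin{lemma}\label{l6}
On $\F$ we have $G\lesssim(1/\alpha+\kappa\tau_0^2)V^2$. On $\F_c$ we have $G\lesssim V^2/\alpha$.
\end{lemma}

\begin{proof}
The quantity $-\alpha\ip yg$ is the mean of $|\hat x|^2$ multiplied by
\[
\Re\big[(z-1)(1+\gamma\bar w)(\eps+\beta w)\big]=\eps\Re(z-1)+O(\omega^2).
\]
Since $2\Re(z-1)=t^2-1-\omega^2\ge-2\delta-\omega^2$,
\begin{equation}\label{vir}
\ip yg\le\frac{\eps\delta}\alpha X^2+\frac{CV^2}\alpha=\frac{c'X^2}\kappa+\frac{CV^2}\alpha\le\frac G4+\frac{CV^2}\alpha.
\end{equation}

On $\F$, \eqref{res} gives
\[
|\ip{\Phi y}{\tilde s}|\le\|R^*\Phi\hat y\|\,\|\Delta q\|\lesssim\tau_0(X+\tau V)V.
\]
Convexity of $F$, \eqref{static} and Lemma \ref{l4} now yield
\[
G\le\ip y{\nabla F(y)}\le\ip yg+C\tau_0XV+C\tau^2V^2.
\]
The first claim follows from \eqref{vir}, $X\lesssim\sqrt{\kappa G}$ and $\tau^2\le1/\alpha$.

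On $\F_c$, convexity and smoothness of $f$ give
\begin{align*}
f(y_k,u_k)+\tfrac12|q_k|^2&\le y_k^\top p_k+u_k^\top q_k,\\
F(y_k)&\le f(y_k,u_k)-\tilde u_k^\top q_k+\tfrac12|\tilde u_k|^2.
\end{align*}
Add these inequalities, sum with weights, and use \eqref{static}:
\[
G+\tfrac12\|q\|^2\le\ip yg-\ip{\Phi y}{\tilde s}+\tfrac12\|\tilde u\|^2.
\]
Since $\hat{\tilde s}=(z-1)R\hat q$, we can move the factor $z-1$ onto $\hat y$. This gives
\[
|\ip{\Phi y}{\tilde s}|\le C\tau V\|q\|\le\tfrac12\|q\|^2+\tfrac12C^2\tau^2V^2.
\]
The second claim follows from \eqref{vir}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, there are absolute constants $c,C_1>0$ such that the following hold for every $\gamma\in[0,\beta]$.
\begin{enumerate}
\item If $\alpha=c/\tau^2$ and $1-\beta=\sqrt{\alpha/\kappa}+C_1\alpha\tau_0$, then
\[
\T\lesssim\sqrt\kappa\,\tau+\kappa\tau_0.
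\]
\item If $\alpha=c\min\{\tau^{-2},\kappa^{-1/3}\chi^{-2/3}\}$ and $1-\beta=\sqrt{\alpha/\kappa}+C_1\alpha(\sigma+\alpha\chi)$, then
\[
\T_c\lesssim\sqrt\kappa\,\tau+\kappa^{2/3}\chi^{1/3}+\kappa\sigma.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{l1} gives $\sigma+\alpha\chi\le3\tau_0$. Take $C_1=6C_0$, and then take $c$ small. In both cases \eqref{par} holds and $\eps\ge2C_0\alpha(\sigma+\alpha\chi)$.

If $t\ge1$, then $b(1-1/t)/\alpha\ge C_0(t-1)\tau^2$, and \eqref{energy} gives $V^2\le0$.

If $1-\delta\le t<1$, then \eqref{energy} gives $\eps V^2\lesssim\delta(V^2+\alpha G)$. We have $\delta\le c'\eps$. In the first case we also have
\[
\delta\alpha\kappa\tau_0^2=c'\alpha^2\tau_0^2/\eps\lesssim c'\eps.
\]
So in both cases Lemma \ref{l6} gives $V^2\lesssim c'V^2$. Hence $V^2\le0$ when $c'$ is small.

Lemma \ref{l6} now gives $G\le0$, the contradiction sought in Section \ref{sw}. The convergence time is therefore at most $1/\delta=\kappa\eps/(c'\alpha)$. Substituting the parameters gives both bounds.
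\end{proof}

\begin{remark}\label{quad}
For quadratic costs, $E\lesssim\omega(1+\omega r)|\hat x|$ at each frequency. On the set $\omega r>1$, \eqref{point} then reads $|\hat x|\lesssim\alpha r^2|\hat x|$, so this set contributes nothing to Lemma \ref{l5}. We may thus omit $\chi$, and convex quadratics can be solved in time $\lesssim\sqrt\kappa\,\tau+\kappa\sigma$.
\end{remark}

\section{Lower Bounds}

Fix any parameters and any $\lambda\in\Lambda$, with eigenvector $v\perp\mathbf 1$. Normality is not assumed. By conjugation we may take $\Im\lambda\ge0$. Define
\[
S(z)=\frac{z-1}{z-\lambda},\qquad P(z)=\frac{(z-1)(z-\beta)}{\alpha((1+\gamma)z-\gamma)}.
\]
For $z=e^{\ii\varphi}$ with $0<\varphi<\pi$, we have $1\le|n|\le3$, and direct calculation gives
\[
\Im P=\frac{(\eps+\gamma\omega^2)\sin\varphi}{\alpha|n|^2},\qquad -\Re P=\frac{\omega^2(\eps/2+\beta-\gamma\eps+\gamma\omega^2/2)}{\alpha|n|^2}.
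\]
Since $\beta-\gamma\eps\ge\beta^2$ and $|z-\beta|^2=\eps^2+\beta\omega^2$,
\begin{equation}\label{P}
-\Re P\asymp\frac{\omega^2}\alpha,\qquad 0<\Im P\le\frac{\omega(\eps+\omega^2)}\alpha,\qquad |P|\asymp\frac{\omega(\eps+\omega)}\alpha.
\end{equation}
The last estimate holds on the whole unit circle.

Suppose that all agents have $\phi_i(x)=x$ and the scalar cost $\frac12h_1x^2+h_2xu+\frac12h_3u^2$. Put $H=h_1+2h_2S+h_3S^2$. If $z\notin\{0,\lambda\}$ solves
\begin{equation}\label{char}
(z-1)(z-\beta)+\alpha\big((1+\gamma)z-\gamma\big)H(z)=0,
\end{equation}
then $x_k=z^kv$, $y=nx$, $u=Sy$, $s=Sq$ solves \eqref{alg}. Its real or imaginary part is an allowed trajectory with factor $|z|$. On the unit circle, \eqref{char} reads $P+H=0$.

\subsection{Auxiliary Results}

\begin{lemma}\label{l7}
We have $\T\ge\T_c\ge\max\{1/\ell,\sqrt{\kappa/\alpha},\kappa\eps/(2\alpha)\}$ and $\T\ge\kappa/(3\theta)$.
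\end{lemma}

\begin{proof}
Take the cost $\mu x^2/2$. The solution $x=s=0$, $u_k=\lambda^kv$ gives $\T_c\ge1/\ell$. The left side of \eqref{char} is a monic quadratic $\Pi$ whose roots satisfy $|1-z_j|\ge1/\T_c$. Thus
\[
\alpha\mu=\Pi(1)\ge\T_c^{-2},\qquad \frac{\kappa\eps}\alpha+1+\gamma=\frac{\Pi'(1)}{\Pi(1)}=\sum_j\frac1{1-z_j}\le2\T_c.
\]

Next take the Cournot cost $(\mu x^2+xu)/2$. It defines a problem in $\F$ with $H=\mu+S$. Multiplying \eqref{char} by $z-\lambda$ gives a cubic $\Pi_1$. Its roots, including a possible root $\lambda$, satisfy $|1-z_j|\ge1/\T$. Since $\Re(1/(1-\lambda))>0$,
\[
3\T\ge\Big|\frac{\Pi_1'(1)}{\Pi_1(1)}\Big|=\Big|\frac{\kappa\eps}\alpha+1+\gamma+\frac{1+\kappa}{1-\lambda}\Big|\ge\frac\kappa\theta.\qedhere
\]
\end{proof}

The next lemma shows how a resonance limits the step size.

\begin{lemma}\label{l8}
There is an absolute constant $M$ such that, if $\theta\ge M\ell$ and $\T<\infty$, then $\alpha\lesssim\ell^2(1+\eps/\theta)$. If also $\beta=0$ and $\theta\le1/10$, it suffices that $\T_c<\infty$.
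\end{lemma}

\begin{proof}
Let $z_0=\lambda/|\lambda|$. Choose $h_1\in\{\frac12,1\}$ with $|P(z_0)+h_1|\ge\frac14$. Then $|P(z_0)+h_1|\asymp1+|P(z_0)|$. On the arc $z=z_0e^{\ii\zeta\ell}$, $|\zeta|\le2$, we have $z-\lambda=z_0\ell(1+\ii\zeta)(1+O(\ell))$. Both $z-1$ and $P(z)$ vary on this arc by a relative amount $O(1/M)$. Hence
\[
-\frac{P+h_1}{S^2}=d_0(1+\ii\zeta)^2\big(1+O(1/M)\big),\qquad d_0=\frac{(P(z_0)+h_1)z_0\ell^2}{|z_0-1|^2}.
\]
The argument of $(1+\ii\zeta)^2$ covers $[-2.2,2.2]$. For large $M$, the left side therefore takes a real value $h_3$, with $|h_3|\asymp|d_0|$.

If $|h_3|\le\frac14$, the cost $(h_1x^2+h_3u^2)/2$ defines a problem in $\F$ with a root on the unit circle. So $\T<\infty$ forces $1+|P(z_0)|\gtrsim\theta^2/\ell^2$. For large $M$ the term $1$ can be dropped, and \eqref{P} gives the claim.

If $\beta=0$ and $\theta\le1/10$, then $P=(z-1)/\alpha$ and $0\le\arg d_0\le\frac\pi2+\frac32\arg z_0<2$. We can then choose $h_3>0$, which makes the cost convex.
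\end{proof}

For convex costs, two mechanisms force a minimum amount of damping. The first is linear.

\begin{lemma}\label{l9}
If $\kappa$ exceeds an absolute constant and $\T_c<\infty$, then
\begin{equation}\label{damp}
\theta(\eps+\theta)/\alpha\gtrsim1\qquad\text{and}\qquad\eps/\alpha\gtrsim\sigma_\lambda.
\end{equation}
\end{lemma}

\begin{proof}
For real $a,b$ with $a^2+b^2\le\frac34$, the cost $(\mu x^2+(ax+bu)^2)/2$ defines a problem in $\F_c$ with $H=\mu+(a+bS)^2$. Let $|z|=1$ and $\Im S\ne0$, and choose $Q$ with $Q^2=-P-\mu$ and $\Re Q\ge0$. Then $z$ solves \eqref{char} for
\[
b=\Im Q/\Im S,\qquad a=\Re Q-b\Re S.
\]
These values must therefore satisfy $a^2+b^2>\frac34$.

The map $S$ sends the unit circle to a circle through $0$ that encloses $S(\infty)=1$. At its point farthest from the real axis, $|\Im S|\ge\max\{\frac12,|\Re S|\}$. There $|a|,|b|\le2|Q|$ and $\omega=\theta|S|/|S-1|\le\sqrt2\,\theta$. Hence $|P|+\mu\gtrsim1$, and \eqref{P} gives the first claim.

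Suppose now that $\eps/\alpha\le\eta^2\sigma_\lambda$ for a small absolute constant $\eta$. Since $\sigma_\lambda\le2/\theta$, the first claim gives $\alpha\lesssim\theta^2$. Choose $z=e^{\ii\varphi}$ in the upper half-plane with $\omega=\eta\sqrt\alpha\le\theta/4$. Then $|S|\le\frac13$, and
\[
\Im S=\frac{\sigma_\lambda\theta^2\sin\varphi+\omega^2\Im(1-\lambda)}{2|z-\lambda|^2}\ge\frac{\sigma_\lambda\omega}5.
\]
By \eqref{P}, $-\Re P\asymp\eta^2$ and $\Im P\le2\eta^2\sigma_\lambda\omega\le\eta^2$. If $\mu$ is small compared with $\eta^2$, it follows that $\Re Q\asymp\eta$ and
\[
|\Im Q|=\frac{\Im P}{2\Re Q}\lesssim\eta\sigma_\lambda\omega.
\]
Thus $|a|+|b|\lesssim\eta$, a contradiction for small $\eta$.
\end{proof}

The second mechanism is nonlinear. A slow rotation of one variable drives the trackers at their resonance, and the trackers return energy to the rotation.

\begin{lemma}\label{l10}
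If $\kappa$ exceeds an absolute constant and $\T_c<\infty$, then
\[
\eps/\alpha\gtrsim\theta^{-1}\min\{1,\alpha/\ell^2\}.
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{t3}
Under Assumption \ref{a1}, for every $\lambda\in\Lambda$, $\kappa\ge4$, $\alpha>0$ and $0\le\gamma\le\beta<1$,
\[
\T\gtrsim\frac{\sqrt\kappa}\ell+\frac\kappa\theta,\qquad
\T_c\gtrsim\kappa\sigma_\lambda+\min\Big\{\frac\kappa\theta,\frac{\kappa^{2/3}}{(\ell^2\theta)^{1/3}}\Big\}.
\]
For DAGT, $\T\gtrsim\kappa\theta/\ell^2$, and the same bound holds for $\T_c$ if $\theta\le1/10$.
\end{theorem}

\begin{proof}
For bounded $\kappa$, the first bound on $\T_c$ follows from $\T_c\ge1/\ell$. For large $\kappa$, Lemmas \ref{l7}, \ref{l9} and \ref{l10} give
\[
\T_c\gtrsim\kappa\sigma_\lambda+\sqrt{\frac\kappa\alpha}+\min\Big\{\frac\kappa\theta,\frac{\kappa\alpha}{\ell^2\theta}\Big\}.
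\]
Now apply $a+b\ge a^{2/3}b^{1/3}$ to $a=\sqrt{\kappa/\alpha}$ and $b=\kappa\alpha/(\ell^2\theta)$.

If $\theta<M\ell$, then $1/\theta$, $1/\ell$, $\theta/\ell^2$ and $\sigma_\lambda$ are comparable. All remaining claims then follow from $\T\ge\T_c\gtrsim\kappa\sigma_\lambda$.

Otherwise use Lemmas \ref{l7} and \ref{l8}. If $\eps<\theta/2$, then $\T\ge\sqrt{\kappa/\alpha}\gtrsim\sqrt\kappa/\ell$. If $\eps\ge\theta/2$, then
\[
\T\ge\T_c\ge\frac{\kappa\eps}{2\alpha}\gtrsim\frac{\kappa\theta}{\ell^2}\ge\frac{\sqrt\kappa}\ell.
\]
DAGT has $\eps=1$ and falls in the second case. The term $\kappa/\theta$ comes from Lemma \ref{l7}.
\end{proof}

\begin{corollary}\label{c1}
Let $A$ be normal and $\kappa\ge4$. For DAGT, $\inf_\alpha\T\asymp\kappa\nu$. For each of DAGT-HB and DAGT-NES,
\[
\inf_{\alpha,\beta}\T\asymp\sqrt\kappa\,\tau+\kappa\tau_0.
\]
If in addition $\kappa\ge\max_\Lambda\theta^2/\ell^2$, then
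\[
\inf_{\alpha,\beta}\T_c\asymp\kappa\sigma+\kappa^{2/3}\chi^{1/3}.
\]
\end{corollary}

\begin{proof}
Combine Theorems \ref{t1}--\ref{t3} with Lemma \ref{l1}. For the last claim, note that $\kappa\ge\theta^2/\ell^2$ implies $\sqrt\kappa/\ell\le\kappa^{2/3}(\ell^2\theta)^{-1/3}\le\kappa/\theta$.
\end{proof}

\begin{corollary}
Over all networks with a given $\rho$, the worst optimally tuned time $\T$ has order $\kappa/(1-\rho)^2$ for DAGT. It has order $\kappa/(1-\rho)$ for DAGT-HB and DAGT-NES. The same holds over undirected networks.
\end{corollary}

\begin{proof}
The upper bounds follow from Lemma \ref{l1} and Theorems \ref{t1} and \ref{t2}. For the lower bounds, apply Theorem \ref{t3} with $N=2$ and $A=K+\lambda(I-K)$, taking $\lambda=-\rho$ and $\lambda=\rho$ respectively.
\end{proof}

\section{Discussion}

Corollary \ref{c1} covers all symmetric and all circulant weight matrices. Let $Z$ be the cyclic shift, and consider four networks with $N\ge4$.
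\begin{itemize}
\item The complete graph $A=K$ has $\Lambda=\{0\}$.
\item The two-way ring $A=(2I+Z+Z^\top)/4$ has $\ell=\theta=\sin^2(\pi j/N)$ for $0<j<N$.
\item The one-way ring $A=(I+Z)/2$ has $\ell=1-|\cos(\pi j/N)|$ and $\theta=\sin(\pi j/N)$. Thus $\tau\asymp N^2$, $\tau_0\asymp N$, $\nu\asymp N^3$ and $\chi\asymp N^5$, while $\sigma=2$ for every $N$.
\item The balanced complete bipartite graph, with equal weights on edges and loops, has $\Lambda=\{2/(N+2),-(N-2)/(N+2)\}$.
\end{itemize}
The table gives the exact orders of the optimally tuned times. The last column assumes $\kappa\ge N^2$.

\begin{center}
\begin{tabular}{l|ccc}
&DAGT on $\F$&HB, NES on $\F$&HB, NES on $\F_c$\\\hline
complete graph&$\kappa$&$\kappa$&$\kappa$\\
two-way ring&$\kappa N^2$&$\kappa N^2$&$\kappa N^2$\\
one-way ring&$\kappa N^3$&$\kappa N+\sqrt\kappa N^2$&$\kappa+\kappa^{2/3}N^{5/3}$\\
complete bipartite&$\kappa N^2$&$\kappa+\sqrt\kappa N$&$\kappa$
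\end{tabular}
\end{center}

By Theorem \ref{t3}, the DAGT entries for the two rings also hold on $\F_c$. Momentum therefore reverses their ranking. Without it, the one-way ring is slower than the two-way ring by a factor of order $N$. With it, for convex costs and $\kappa\ge N^5$, the one-way ring is faster by a factor of order $N^2$ while using half as many links. In the experiments of \cite{Liu}, better connected graphs converged faster. The table shows that this does not extend to worst-case rates on directed graphs.

The bipartite gain could also be obtained without momentum, by replacing $A$ with $(I+A)/2$. The gain on the one-way ring cannot be obtained in this way. Every matrix $(1-a)I+aZ$ with $0<a<1$ has $\nu\gtrsim N^3$.

Finally, quadratics do not reveal the worst case on $\F_c$. On the one-way ring with $\kappa=N^4$, Remark \ref{quad} gives time $O(N^4)$ for convex quadratics. General convex costs require order $N^{13/3}$.

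\section{Conclusion}

Momentum on the decisions changes the network quantity that limits aggregative gradient tracking. For large $\kappa$, it replaces the resonance constant $\nu$ by the inverse singular value gap $\tau_0$, or by the variance constant $\sigma$ when the local costs are convex. These results concern asymptotic rates of the recursion \eqref{alg} with constant parameters. The lower bounds do not apply to methods with inner communication loops. Nonlinear aggregation, matching lower bounds for nonnormal weights, and the exact order on $\F_c$ for $\kappa<\max_\Lambda\theta^2/\ell^2$ remain open.

\section{Appendix}

\subsection{Proof of Lemma \ref{l10}}

Explicit nonconvergent orbits were used to limit the centralized heavy ball method in \cite{LRP,GTD}. The orbit below has two frequencies and is sustained by the trackers.

Let $M'$ be a large absolute constant. If $\theta\le M'\ell$ or $\theta\ge1/M'$, then $\sigma_\lambda\ge1/(M'\theta)$, and Lemma \ref{l9} gives the claim. So assume $M'\ell\le\theta\le1/M'$. Put $\Gamma_0=\min\{1,\alpha/\ell^2\}$, and suppose that
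\[
\theta\eps/\alpha\le\eta\Gamma_0
\]
for a small absolute constant $\eta$. By \eqref{damp}, we have $\alpha\lesssim\theta^2$, and hence $\eps\lesssim\eta\theta$. We construct a problem in $\F_c$ with a nonconvergent trajectory.

\smallskip\noindent\textbf{Step 1: the fast frequency.}
Let $\varphi=\arg\lambda-\ell$, so that $\varphi\asymp\theta$. Put $z=e^{\ii\varphi}$ and $d=\min\{1,\ell/\sqrt\alpha\}$. We have
\[
z-\lambda=\ell(1-\ii)\big(1+O(\theta)\big),\qquad P(z)+\mu=\frac{(z-1)^2}\alpha\big(1+O(\theta+\eta+\mu)\big).
\]
Consequently
\[
\Gamma:=\frac{d^2S(z)^2}{P(z)+\mu}=\frac{\ii\Gamma_0}2\big(1+O(\theta+\eta+\mu)\big).
\]
In particular, $|\Gamma|\le1$ and $\Im\Gamma\ge\Gamma_0/4$.

\smallskip\noindent\textbf{Step 2: the slow frequency.}
Let $m=\lceil4\varphi/\sqrt\alpha\rceil$ and $P_0=P(e^{\ii\varphi/m})$. Since $\alpha\lesssim\theta^2$, we have $\sqrt\alpha\lesssim\varphi/m\le\sqrt\alpha/4$. The formula for $\Re P$ gives $c_0\le-\Re P_0\le\frac14$, for an absolute constant $c_0>0$. Lemma \ref{l9} gives $\eps/\alpha\gtrsim1$, so \eqref{P} yields $0<m\Im P_0\lesssim\theta\eps/\alpha$. Define
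\[
B=\sqrt{\frac{m\Im P_0}{\Im\Gamma}},\quad U=-\Gamma B,\quad w=B-\frac U2,\quad h=-\Re P_0-\frac{\Re(w\bar U)}{m^2}.
\]
Then $B,|U|,|w|\lesssim\sqrt\eta$ and $c_0/2\le h\le\frac12$. Moreover,
\begin{equation}\label{torque}
\Im(w\bar U)=B^2\Im\Gamma=m\Im P_0.
\end{equation}

\smallskip\noindent\textbf{Step 3: the cost.}
Identify $\mathbb R^2$ with $\mathbb C$. Fix a smooth function $\Xi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Every agent has decision $(a,b)\in\mathbb C^2$, aggregation map $\phi_i(a,b)=db$, and cost
\begin{gather*}
f_i(a,b,u)=\frac h2|a|^2+\frac\mu2|b|^2+\frac14|u|^2+\psi(a,u),\\
\psi(a,u)=\frac{|a|}m\,\Xi\Big(\frac{m|u|}{|a|}\Big)\Re\Big[w\bar u\Big(\frac a{|a|}\Big)^m\Big],\qquad\psi(0,u)=0.
\end{gather*}
The function $\psi$ is positively homogeneous of degree two and smooth away from the origin. It equals $m^{-2}|a|^2$ times a function of $mu/|a|$ and $m\arg a$ whose $C^2$ norm is $O(|w|)$. On the support of $\psi$ with $|a|=1$, these two arguments have first and second derivatives $O(m)$. Hence $\nabla\psi$ is $O(|w|)$-Lipschitz, uniformly in $m$.

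For small $\eta$ and $\mu\le c_0/4$, the gradient of $f_i$ is therefore $1$-Lipschitz, and $f_i-\frac\mu2(|a|^2+|b|^2)$ is convex. The problem lies in $\F_c$, and its minimizer is $0$.

\smallskip\noindent\textbf{Step 4: the orbit.}
Near $(a,u)=(1,U/m)$ the cutoff equals one. At this point, \eqref{torque} gives
\[
\nabla_uf_i=\frac{U/2+w}m=\frac Bm,\qquad \nabla_af_i=h+\frac{\Re(w\bar U)}{m^2}-\ii\frac{\Im(w\bar U)}m=-P_0.
\]
Put $b_*=-dS(z)B/(m(P(z)+\mu))$, so that $dS(z)b_*=U/m$. Define $y_{i,k}=(a_{i,k},b_{i,k})$ and the trackers by
\[
a_{i,k}=|v_i|e^{\ii(\arg v_i+k\varphi)/m},\qquad (b_{i,k},u_{i,k},s_{i,k})=v_iz^k\Big(b_*,\frac Um,\frac{S(z)B}m\Big).
\]
The cost is homogeneous and invariant under $(a,b,u)\mapsto(e^{\ii\zeta}a,e^{\ii m\zeta}b,e^{\ii m\zeta}u)$. Therefore $q_{i,k}=v_iz^kB/m$, and both tracker recursions hold. Furthermore,
\[
g_{i,k}=\big(-P_0a_{i,k},\ \mu b_{i,k}+ds_{i,k}\big)=\big(-P_0a_{i,k},\ -P(z)b_{i,k}\big).
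\]
So the remaining equations in \eqref{alg} hold with
\[
x_{i,k}=\big(a_{i,k}/n(e^{\ii\varphi/m}),\ b_{i,k}/n(z)\big).
\]
The initialization is allowed because $\sum_iv_i=0$. The norm $|x_k|$ is a positive constant, which contradicts $\T_c<\infty$. \qed

\begin{thebibliography}{99}
\bibitem{LXH} X. Li, L. Xie and Y. Hong. Distributed aggregative optimization over multi-agent networks. \emph{IEEE Trans. Automat. Control}, 2022. arXiv:2005.13436.
\bibitem{Liu} J. Liu, S. Chen, S. Cai, C. Xu and J. Chu. Accelerated distributed aggregative optimization. \emph{IEEE Trans. Automat. Control}, 2025, 5792--5807. arXiv:2503.23325.
\bibitem{Chen} L. Chen, G. Wen, X. Fang, J. Zhou and J. Cao. Achieving linear convergence in distributed aggregative optimization over directed graphs. \emph{IEEE Trans. Syst. Man Cybern. Syst.}, 2024.
\bibitem{Wang} Z. Wang et al. Momentum-based distributed gradient tracking algorithms for distributed aggregative optimization over unbalanced directed graphs. \emph{Automatica}, 2024.
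\bibitem{KLS} A. Koloskova, T. Lin and S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. \emph{NeurIPS}, 2021.
\bibitem{ACS} S. A. Alghunaim, H. Cai and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.
\bibitem{TCX} Q. Tian, L. Chai and J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.
\bibitem{DREAM} M. G\"urb\"uzbalaban, M. H. Rafi, N. S. Aybat and W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
\bibitem{Neal} R. M. Neal. Improving asymptotic variance of MCMC estimators: Non-reversible chains are better. Technical report, University of Toronto, 2004.
\bibitem{Cha} S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.
\bibitem{NOS} A. Nedi\'c, A. Olshevsky and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 2017.
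\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 2016.
\bibitem{Datko} R. Datko. Extending a theorem of A. M. Liapunov to Hilbert space. \emph{J. Math. Anal. Appl.}, 1970.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\end{thebibliography}

\end{document}
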